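# Undecidability of Global Convergence and the Sets of Admissible Mixing Parameters for Polynomial Stochastic Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stochastic gradient algorithms with step sizes $n^{-\gamma}$ and finitely many sample costs. The costs are polynomials with rational coefficients, are affine in a mixing parameter $\alpha\in[0,1]$, and have a coercive mean. We call $\alpha$ admissible if almost every bounded run minimizes the mean cost. It has been proposed that such values can always be found by solving a semi-algebraic set. We prove that there is a constant $\gamma_1>1/2$ such that, for every rational $\gamma\in(0,\gamma_1)$, the sets of admissible values are exactly the effective $G_\delta$ subsets of $[0,1]$. Thus one algorithm converges globally if and only if $\alpha$ is irrational, and for another the admissibility of a rational $\alpha$ is $\Pi^0_2$-complete, hence undecidable. Our examples have a fixed dimension and only two stationary points, a global minimum and a degenerate saddle, neither of which moves with $\alpha$. Their noise is a fair $\pm1$ coin added to one coordinate of the gradient. The construction does not cover noise of full rank.

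**Key-words:** stochastic gradient algorithm, global convergence, mixing parameter, semi-algebraic set, degenerate saddle, undecidability

## 1 Introduction

Many adaptive algorithms minimize a weighted sum of two polynomial criteria. A typical example in blind signal separation is the CC-CMA, which adds a cross-correlation penalty to a constant modulus cost [2]. The designer must select the weight, called the mixing parameter, so that the algorithm converges globally.

Gu, Lazard, Rouillier and Xiang [1] treat this selection as a problem of real algebraic geometry. The stationary points, and the signs of the Hessian minors at these points, are described by polynomial equations and inequalities. A discriminant variety cuts the parameter line into finitely many intervals, and one test per interval is enough. They apply this method to the CC-CMA with two sources, and they assert that it extends to any stochastic gradient algorithm. If so, the admissible values would always form a computable finite union of points and intervals.

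There is support for this view. Runs avoid saddles with a direction of negative curvature when the noise excites that direction [3], [4], and there are deterministic analogues [5]. It is also known that degenerate saddles may attract. Karatapanis [6] finds the threshold for this in dimension one. Ziyin et al. [7] study saddles at which the noise vanishes, and Li [8] studies attraction to non-minimizers of nonsmooth semi-algebraic costs. These results show that the Hessian test needs refinement. They leave open whether a finer algebraic test, or any algorithm at all, can decide global convergence.

In this paper we show that none can, and we determine exactly which sets of admissible values occur. They are the effective $G_\delta$ sets. This holds for step sizes $n^{-\gamma}$ with $\gamma$ rational in an interval $(0,\gamma_1)$, where $\gamma_1>1/2$. The range therefore contains schedules that satisfy the Robbins–Monro conditions. Every such set is realized with additive noise on a single coordinate, by a cost that has no spurious local minimum.

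The closest earlier results that we know concern other classes of systems. Arnold [9] proved that Lyapunov stability of general vector fields is not a semi-algebraic condition. Global convergence is undecidable for piecewise affine maps [10], and almost sure termination of probabilistic programs is $\Pi^0_2$-complete [12]. Polynomial differential equations [11], and stochastic gradient descent on specially built networks [13], can simulate computations from a prepared initial state. Our setting is more rigid in two ways. The mean dynamics is a polynomial gradient flow, whose bounded trajectories converge and have finite length. Moreover, we must control almost every initial point.

We place the computation in the approach to a degenerate saddle and let the noise power it. It is known that noise in fast variables induces a drift in slow ones [14], [15], and that unequal noise levels produce a nonconservative force [16]. We show that this force can reproduce a prescribed polynomial vector field on a shrinking scale. The field we use searches for solutions of a Diophantine equation, following an idea of Richardson [17]. The averaging step uses the classical corrector method [22].

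Section 2 states the problem and the main theorem, and Section 3 lists the known results that we use. The cost is built in Section 4 and the algorithm is analyzed in Section 5. Examples follow in Section 6 and open questions in Section 7.

## 2 Problem Formulation

Let $F^{(1)}_\alpha,\dots,F^{(S)}_\alpha$ be polynomials in $(X,\alpha)\in\mathbb R^d\times[0,1]$ with rational coefficients, affine in $\alpha$. Their mean is the cost
$$J_\alpha=J_0+\alpha J_1 .$$
We assume that $J_\alpha$ is coercive for every $\alpha\in[0,1]$, and we call these data a *polynomial family*. Given $0<\gamma<1$, a *run* is a sequence
$$X_{n+1}=X_n-\mu_n\nabla F^{(s_{n+1})}_\alpha(X_n),\qquad \mu_n=n^{-\gamma},\quad n\ge n_0, \tag{1}$$
where the indices $s_n$ are independent and uniform. The starting index $n_0$ sets the initial step size.

A polynomial recursion may blow up when its initial step is too large. As is usual, we separate this issue from convergence to a wrong point.

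**Definition 1.** The value $\alpha$ is *admissible* if, for every $n_0\geq1$ and Lebesgue almost every $X_{n_0}$, almost every bounded run satisfies $J_\alpha(X_n)\to\min J_\alpha$.

**Definition 2.** A set $\mathcal A\subset[0,1]$ is an *effective $G_\delta$ set* if $\mathcal A=[0,1]\cap\bigcap_{\nu\ge1}O_\nu$, where each $O_\nu$ is a union of rational open intervals that a single algorithm enumerates when given $\nu$.

Taking finite intersections, we always assume $O_{\nu+1}\subset O_\nu$.

Our examples have the two sample costs $J_\alpha\pm y_0$, where $y_0$ is one coordinate of $X$. Then (1) reads
$$X_{n+1}=X_n-\mu_n\big(\nabla J_\alpha(X_n)+\xi_{n+1}\mathbf e_0\big), \tag{2}$$
with independent fair signs $\xi_n$, and with $\mathbf e_0$ the unit vector along $y_0$.

**Theorem 1.** *There are absolute constants $\gamma_1>1/2$ and $d$ with the following properties.*

*(a) For every polynomial family, in any dimension, and every rational $\gamma\in(0,1)$, the admissible values form an effective $G_\delta$ set.*

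*(b) Let $\gamma\in(0,\gamma_1)$ and let $\mathcal A$ be an effective $G_\delta$ set. There is a polynomial family of the form (2) on $\mathbb R^d$ such that:*

- *for every $\alpha\in[0,1]$, the only stationary points of $J_\alpha$ are its global minimizer $X^*$ and the origin, which is not a local minimum; these points and their Hessians do not depend on $\alpha$;*
- *every $\alpha\in\mathcal A$ is admissible;*
- *if $\alpha\notin\mathcal A$, then for every sufficiently large $n_0$ there is a nonempty open set of initial points from which the run tends to the origin with probability at least $1/2$.*

In particular, the failure for $\alpha\notin\mathcal A$ is not cured by reducing the initial step.

## 3 Necessary Mathematical Knowledge

### 3.1 Mathematical background

A polynomial has finitely many critical values. The ODE method therefore gives the following result [19, Propositions 4.1, 4.4, 6.4 and Theorem 5.7].

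**Theorem 2.** *For almost every bounded run of (1), the limit points form a connected set of stationary points of $J_\alpha$, and $J_\alpha(X_n)$ converges.*

We use Azuma's inequality in the following form. If the $a_n$ are predictable and $|a_n|\le\bar a_n$ with deterministic, square summable $\bar a_n$, then
$$\mathbb P\Big(\Big|\sum a_n\xi_{n+1}\Big|>r\Big)\le2\exp\Big(-r^2\big/\,2\sum\bar a_n^2\Big).$$

If $A\succeq\lambda I$ is symmetric with $\lambda>0$, the Lyapunov equation $A\Gamma+\Gamma A=F$ has the unique solution $\Gamma=\int_0^\infty e^{-sA}Fe^{-sA}ds$. Hence $\|\Gamma\|\le\|F\|/(2\lambda)$, and $\Gamma\succeq0$ if $F\succeq0$.

### 3.2 Algorithmic background

We need the theorem of Davis, Putnam, Robinson and Matiyasevich in its universal form [18].

**Theorem 3.** *There are absolute constants $\ell$ and $D_Q$ such that every recursively enumerable subset of $\mathbb Z^3$ is the projection, on the first three coordinates, of the integer zeros of some $Q\in\mathbb Z[n_1,\dots,n_\ell]$ of degree at most $D_Q$.*

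The minimum of a coercive polynomial with rational coefficients is computable by quantifier elimination [20]. The set $\mathrm{Tot}$ of indices of Turing machines that halt on every input is $\Pi^0_2$-complete [21].

## 4 Construction of the Cost Function

Fix an effective $G_\delta$ set $\mathcal A$. We first build a vector field that tests membership in $\mathcal A$, and then encode it in a cost.

### 4.1 A vector field that tests membership

A *$K$-orbit* of a vector field $V$ is a locally Lipschitz curve $u(s)$, defined on an interval of $[1,\infty)$, such that $|u'-V(u)|\le s^{-K}$ almost everywhere.

**Proposition 1.** *There are an integer $K$, a polynomial $h$ on $\mathbb R^m$, and a polynomial field $V_\alpha=V_0+\alpha\nabla a$, where $a$ is one coordinate of $u\in\mathbb R^m$, with the following properties. The coefficients of $h$ and $V_0$ are rational. The numbers $m$ and $K$, and a bound on the degrees, do not depend on $\mathcal A$.*

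*(i) If $\alpha\in\mathcal A$, every $K$-orbit on a half-line satisfies $\liminf_{s\to\infty} h(u(s))\le1/8$.*

*(ii) If $\alpha\in[0,1]\setminus\mathcal A$, then for every large $s_1$ there is a point $u^{(1)}$ such that every $K$-orbit starting at time $s_1$ within $s_1^{-K}$ of $u^{(1)}$ satisfies $h(u(s))\ge3$ and $|u(s)|\le2s$ for as long as it is defined.*

*Proof.* Consider the integer triples with $n_1,n_3\ge1$ and
$$[(n_2-10)/n_3,\ (n_2+10)/n_3]\subset O_{n_1}.$$
By compactness they form a recursively enumerable set. Take $Q$ from Theorem 3 and put
$$G(n,a,f)=Q(n)^2+\tfrac1{100}\big[(n_3a-n_2)^2+(n_1-1-f^2)^2\big].$$
If $\alpha\in\mathcal A$, then for every real $f$ some integer vector gives $G(n,\alpha,f)\le1/200$. Indeed, take $n_1$ nearest to $1+f^2$, then $n_3$ large, then $n_2$ nearest to $n_3\alpha$. If $\alpha\notin O_\nu$ and $f^2\ge\nu+10$, then $G(n,\alpha,f)\ge1$ for every integer vector, since $G<1$ would force $n_1>\nu$ and $\alpha\in O_{n_1}$.

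We now pass to the lattice $(2\pi\mathbb Z)^{\ell+1}$ while keeping the coefficients rational. Let $D_0\ge\deg G$ be even, let $\varpi$ be a rational number close enough to $2\pi$, and define the nonnegative polynomial
$$\tilde G(v,a,f)=(v_0/\varpi)^{D_0}\,G(v_1/v_0,\dots,v_\ell/v_0,a,f)+(v_0-\varpi)^2 .$$
In the first case above, $\tilde G(\cdot,\alpha,f)\le1/100$ at some lattice point. In the second case, $\tilde G(\cdot,\alpha,f)\ge0.9$ at all lattice points. Let $D\ge\deg\tilde G$ and $K=D+3$.

The vector $u$ consists of real variables $T,a,f$ and complex variables $\theta_j,\zeta_j$ for $0\le j\le\ell$. Put $\Lambda=T^{D+3}$, $\omega_j=\Lambda^{3j}$ and $v_j=T\operatorname{Re}\theta_j$. The field is
$$\begin{aligned}&T'=1,\qquad a'=\alpha-a,\qquad f'=0,\\ &\theta_j'=\big[\mathrm i\,\omega_j\big(1+\Lambda^2(\operatorname{Re}\theta_j)^2\big)+1-|\theta_j|^2\big]\theta_j,\\ &\zeta_j'=\mathrm i\,\dot v_j\,\zeta_j+1-\zeta_j ,\end{aligned}$$
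where $\dot v_j$ is the polynomial obtained by differentiating $v_j$ along the first two lines. Finally, let
$$h=4\prod_j|\theta_j|^2\cdot\Big(\tilde G(v,a,f)+T^{2D}\sum_j|\zeta_j-1|^2\Big).$$

Take a $K$-orbit on a half-line. Then $T=s+O(1)$, $a=\alpha+O(s^{-K})$, and $f$ converges. Also $|\theta_j|'=(1-|\theta_j|^2)|\theta_j|+O(s^{-K})$, so $|\theta_j|$ tends to $0$ or to $1$. The variable $Z_j=\zeta_je^{-\mathrm iv_j}$ satisfies
$$Z_j'=e^{-\mathrm iv_j}-Z_j+O(s^{1-K})(1+|Z_j|), \tag{3}$$
so it is bounded.

Suppose that $\theta_j\to0$ for some $j$. Then $|\theta_j|\le 4s^{-K}$ at all late times, because a small value above this level would keep increasing. The last factor of $h$ is $O(s^{2D})$, so $h\to0$.

Suppose now that all $|\theta_j|\to1$. On a unit interval of time, the phase $\varphi$ of $\theta_j$ satisfies $\varphi'\asymp\omega_j(1+\Lambda^2\cos^2\varphi)$. A full turn therefore takes a time $\asymp1/(\omega_j\Lambda)$, and it contributes $O(T\log\Lambda/(\omega_j\Lambda^2))$ to $\int|v_j|$. Hence
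$$\int_s^{s+1}|v_j|=O(s^{-D-2}\log s).$$
Since $|e^{-\mathrm iv_j}-1|\le|v_j|$, equation (3) gives
$$\zeta_j=e^{\mathrm iv_j}+O(s^{-D-1}). \tag{4}$$

To prove (i), choose a lattice point $v^*$ with $\tilde G(v^*,\alpha,\lim f)\le1/100$. From any late time, wait until $v_0=v_0^*$, then until $v_1=v_1^*$, and so on. The wait for $v_j$ lasts $O(1/\omega_j)$. During it, each earlier coordinate moves by $O(T\Lambda^2\omega_{j-1}/\omega_j)=O(s^{-D-2})$. At the end, $v=v^*+O(s^{-D-2})$, and (4) gives $h\le0.04+o(1)$.

To prove (ii), let $\alpha\notin O_\nu$. Define $u^{(1)}$ by $T=s_1$, $a=\alpha$, $f=1+\sqrt{\nu+10}$, $\theta_j=\mathrm i$ and $\zeta_j=1$. The estimates above, including (4), now hold from time $s_1$ on, with constants independent of $s_1$. Moreover $|\theta_j|=1+o(1)$, $f^2\ge\nu+10$ and $|u|\le2s$.

If some $|\zeta_j-1|\ge T^{-D}$, the last factor of $h$ is at least $1$. Otherwise, by (4), $v$ lies within $O(s^{-D})$ of the lattice. Since $\nabla\tilde G=O(s^{D-1})$, we then have $\tilde G\ge0.9-o(1)$. In both cases $h\ge3$. ∎

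### 4.2 A quadratic form that encodes the field

Let $B(u)$ be the symmetric matrix of size $m+2$ with
$$B_{12}=1,\qquad B_{1,2+l}=(V_0)_l(u),\qquad B_{2,2+l}=u_l\qquad(1\le l\le m),$$
and with all other entries on or above the diagonal equal to zero. For real $\delta$, define $H=I-L$, where
$$L=\delta B+\Big(\tfrac12\delta^3\alpha a-\tfrac12\delta^2(B^2)_{11}-\tfrac14\delta^3(B^3)_{11}\Big)\mathbf e_1\mathbf e_1^T-40\,\delta^4(\operatorname{tr}B^2)^4I .$$
Put $\varsigma=|\delta|\operatorname{tr}B^2$. Since $\operatorname{tr}B^2\ge\max(1,\|B\|,|a|)$, the sum of the first two terms of $L$ has norm at most $\varsigma+\varsigma^2+\varsigma^3\le\frac12+40\varsigma^4$. Thus $H\succeq I/2$ everywhere.

Let $D_1\ge2$ be an absolute bound for the degrees of $h$ and $H$ in $u$.

**Lemma 1.** *Let $HS_H+S_HH=\mathbf e_1\mathbf e_1^T$. If $U\ge1$, $|u|\le2U$ and $|\delta|U^{D_1}$ is small, then*
$$\operatorname{tr}(S_H\,\partial_{u_l}L)=\tfrac14\delta^3(V_\alpha)_l(u)+O(\delta^4U^{4D_1}).$$

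*Proof.* Iterate the relation $2S_H=\mathbf e_1\mathbf e_1^T+LS_H+S_HL$. With $d$ the differential in $u$, this gives
$$\operatorname{tr}(S_H\,dL)=d\Big[\tfrac12L_{11}+\tfrac14(L^2)_{11}+\tfrac18(L^3)_{11}\Big]+\tfrac18(L\,dL\,L)_{11}+O(\|L\|^3\|dL\|).$$
Since $B_{11}=0$, the bracket equals $\frac14\delta^3\alpha a$ up to terms divisible by $\delta^4$. Up to such terms, we also have
$$(L\,dL\,L)_{11}=\delta^3(B\,dB\,B)_{11}=2\delta^3\sum_l(V_0)_l\,du_l .$$
Adding the two contributions proves the lemma. ∎

### 4.3 The cost and its stationary points

Put $b=\gamma/(1-\gamma)$ and $\kappa=50(D_1+K)$. Let $N\ge64\kappa D_1$ be a large multiple of $8$, and let $M=3N/2$. Let $P$ be the even integer for which
$$\chi:=(1-b)(N-2)+5\kappa-2P\in[1,5).$$
We require
$$2P\ge4\kappa. \tag{5}$$
This is automatic when $b\le1$. The lower bounds on $N$ needed in Section 5 depend only on $b$, $D_1$ and $K$, and one value $N_1$ meets them for all $b\in[1,2]$. With $N=N_1$, condition (5) holds when $b<1+1/N_1$. We define $\gamma_1>1/2$ by $\gamma_1/(1-\gamma_1)=1+1/N_1$.

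The state is $X=(x,\rho,c,z,Y)$, with $x,\rho,c\in\mathbb R$, $z\in\mathbb R^m$ and $Y=(y_0,y)\in\mathbb R\times\mathbb R^{m+2}$. Thus $d=2m+6$. We abbreviate
$$\delta=c^\kappa,\qquad u=z/\delta^4,\qquad w=\delta^{4D_1},\qquad\beta=c^P,\qquad p=(c^{12}|u|^2)^{2D_1},\qquad q=y_0-\beta y_1 .$$
With $h$ and $H$ evaluated at these values of $u$ and $\delta$, the cost is
$$\begin{aligned}J_\alpha={}&\frac{x^4}4-\frac{x^3}3+\frac{\rho^N+c^N+|z|^N}N+2\kappa c^{N-2}|z|^2\\&+(\rho^M+c^Mp)(1-x+x^2)+c^M(1+xh+x^2h^2)\\&+\tfrac12q^2+\tfrac12w\,y^THy+\tfrac14|y|^4 .\end{aligned}\tag{6}$$

The variables have the following roles.

- The clocks $\rho$ and $c$ decay slowly to zero. The last term of the first line makes $z$ shrink at the same rate as $\delta^4$.
- The fast variables $Y$ receive the noise. Their mean force moves $u$ along $V_\alpha$.
- The exit variable $x$ is pushed toward $X^*$ by $\rho^M+c^Mp$ and is held back by $c^Mh$.

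The matrix $wH$ is polynomial in $(c,z)$. So are $c^Mp$ and $c^Mh^j$ for $j\le4$, and these are divisible by $c^{5N/4}$. Hence $J_\alpha$ is a polynomial with rational coefficients, even in $c$ and in $\rho$. Its part $J_1=-\frac14w\delta^3ay_1^2$ is a single monomial.

Apart from $x^4/4-x^3/3$, all terms of (6) are nonnegative. It follows that $J_\alpha$ is coercive, with unique global minimizer $X^*=(1,0,\dots,0)$.

Consider a stationary point. The equation $\rho\,\partial_\rho J_\alpha=0$ gives $\rho=0$. The inequality $Y\cdot\nabla_YJ_\alpha\ge q^2+|y|^4$ gives $Y=0$. Each remaining term that involves $(c,z)$ is nonnegative and homogeneous of positive degree when $c$ has weight $1$ and $z$ has weight $4\kappa$. Euler's identity then gives $c=0$ and $z=0$. Finally $x^2(x-1)=0$.

The origin is not a local minimum, because of the term $-x^3/3$. The monomial $J_1$ vanishes to order at least three at both points. This proves the first assertion of Theorem 1(b).

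## 5 Convergence Analysis

### 5.1 Notation and basic inequalities

We omit the index $n$ and write $\Delta$ for the increment from $n$ to $n+1$. Durations are measured by $t_n=\sum_{l<n}\mu_l$, so that $\mu\asymp t^{-b}$ and $1/n\asymp\mu/t$. Put
$$\tau=((N-2)t)^{-1/(N-2)},\qquad\sigma=\min(b,1)/7,\qquad E=\beta^2\mu .$$

We write $O^*(F)$ for $O(\tau^{-C}F)$, where the **exponent** $C$ does not depend on $N$. Multiplicative constants may depend on $N$. Only finitely many exponents occur. They depend on $b$, $D_1$ and $K$, and they can be taken the same for all $b\in[1,2]$. Since $\tau^{-C}\asymp t^{C/(N-2)}$, a large $N$ makes all these factors smaller than any prescribed positive power of $t$. We choose $N$ in this way.

The definition of $P$ gives
$$E/c^N\asymp(\tau/c)^{N-2P}\,\tau^{5\kappa-2-\chi},\qquad bN/2\le N-2P\le N. \tag{7}$$

Throughout Sections 5.1 to 5.3, $n$ is large, $|x|\le1/8$, and the other coordinates are small. The signs of $c$ and $\rho$ then stay fixed, and by symmetry we take $c,\rho\ge0$. We have
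$$\Delta\rho=-\mu\rho^{N-1}(1+o(1)), \tag{8}$$
$$\Delta x/\mu=x^2(1-x)+(\rho^M+c^Mp)(1-2x)-c^Mh(1+2xh). \tag{9}$$
Now $2|x|c^Mh^2\le\frac38x^2+\frac83c^{2M}h^4$, and $c^Mh^4$ is small. Therefore
$$\Delta x/\mu\ge\tfrac12x^2+\Phi,\qquad\Phi:=\tfrac34(\rho^M+c^Mp)-c^M(h+\tfrac14). \tag{10}$$

Define the symmetric polynomial matrix $A(c,z)$ by $Y^TAY=q^2+w\,y^THy$. Since $|Y|^2\le2q^2+3|y|^2$, we have $A\succeq wI/6$.

To separate the direct effect of the noise, define
$$g_{n_0}=0,\qquad g_{n+1}=(1-\mu_n)g_n-\mu_n\xi_{n+1},\qquad\bar g_n=\sqrt{\mu_n}\log n .$$
The squares of the coefficients of the $\xi_l$ in $g_n$ sum to $O(\mu_n)$. By Azuma's inequality, $\mathbb P(|g_n|>\bar g_n)$ has a summable bound that does not depend on $n_0$.

Let $\tilde Y=Y-g\mathbf e_0$ and $\tilde A=A+\operatorname{diag}(0,|y|^2I)$. From $A\mathbf e_0=\mathbf e_0-\beta\mathbf e_1$ we get the exact recursion
$$\tilde Y_{n+1}=(I-\mu\tilde A)\tilde Y+\mu\beta g\,\mathbf e_1 .$$
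The matrix $\tilde A$ is bounded. The quantity $\tilde Y^T\tilde A\tilde Y$ dominates a constant multiple of both $w|\tilde Y|^2$ and $|\tilde Y|^4$. Hence there is $c_0\in(0,1)$ such that, when $|g|\le\bar g$,
$$|\tilde Y_{n+1}|\le\big(1-c_0\mu\max(w,|\tilde Y|^2)\big)|\tilde Y|+\mu\beta\bar g . \tag{11}$$

If $|Y|\le2t^{-\sigma}$, then
$$|\Delta c|=O\big(\mu(c^{N-3}+t^{-2\sigma})\big). \tag{12}$$
If also $c\ge\tau^3$, the relative increments of $c$ and $\bar g$ are $o(\mu w)$. By (11), the ratio $R=w|\tilde Y|/(\beta\bar g)$ then satisfies
$$R_{n+1}\le(1-c_0\mu w/2)R+2\mu w . \tag{13}$$

Finally, suppose that $c\ge\tau^2$, $|g|\le\bar g$ and $R\le5/c_0$. Let $\partial$ be the derivative in $c$ or in a coordinate of $z$. Since $\partial A_{00}=0$ and $\partial A_{0y}=O^*(\beta)$, we obtain
$$y_0=O^*(\sqrt\mu),\qquad y=O^*(\beta\sqrt\mu),\qquad Y^T\partial A\,Y=O^*(E). \tag{14}$$

### 5.2 Runs that tend to the saddle

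**Lemma 2.** *Suppose that a run tends to the origin and that $\rho_n\ne0$ for all $n$. Then $\rho\sim\tau$. At late times, the inequality $\Phi\ge\rho^M/4$ cannot hold throughout a period of duration $t^{7/8}$.*

*Proof.* By (8), $\Delta(\rho^{2-N})=(N-2)\mu(1+o(1))$, which gives $\rho\sim\tau$.

Suppose that there is such a period, and let $\vartheta=\tau^{M/2}/2$, evaluated at its beginning. By (10), $\Delta x\ge\mu(x^2+\vartheta^2)/2$ during the period. So $\arctan(x/\vartheta)$ increases by at least $\mu\vartheta/4$ at each step. This is impossible, because $\vartheta t^{7/8}\to\infty$. ∎

Call a time *regular* if $|x|\le1/8$, $|g|\le\bar g$, $R\le5/c_0$, and
$$(c/\tau)^N\le2\tau^{-C_1},\qquad(c/\tau)^M\ge\tfrac12\tau^{13D_1},\qquad|u|\le2c^{-12}. \tag{15}$$
The exponent $C_1>0$ does not depend on $N$ and is fixed in the next proof. At a regular time $\tau^2\le c\le\tau^{1/2}$, so (14) applies, and
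$$c^N=O^*(1/t),\qquad E=O^*(1/t),\qquad|\Delta c|+|\Delta z|+|\Delta u|=O^*(\mu/t). \tag{16}$$

**Lemma 3.** *For almost every run as in Lemma 2, all late times are regular.*

*Proof.* Almost surely, $|g|\le\bar g$ at all late times. We obtain the other bounds in four steps.

*A first bound on $Y$.* We have $\bar g=o(t^{-3\sigma})$. When $|\tilde Y|\ge t^{-\sigma}/2$, inequality (11) therefore makes $\log|\tilde Y|$ decrease at a rate at least of order $t^{-2\sigma}$, which is much larger than $1/t$. So $t^\sigma|\tilde Y|$ falls below $1/2$ and afterwards stays below $1$. Hence $|Y|\le2t^{-\sigma}$ eventually.

*The bound on $R$.* Suppose that $c\ge\tau^2$ at a late time. By (12), $c\ge\tau^3$ during the preceding period of duration $t^\sigma$. At the beginning of this period, $R$ is at most a fixed power of $t$. During it, $1/w=O^*(1)$. Iterating (13) gives $R\le5/c_0$ at its end. Thus (14) holds at every late time with $c\ge\tau^2$.

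*The upper bound on $c$.* For $c\ge\tau$, we deduce from (7) and (14) that
$$\Delta c\le-\mu c^{N-1}\Big(1-o(1)-O^*\big((\tau/c)^{bN/2}\big)\Big).$$
Choose $C_1$ so that the last term is $o(1)$ whenever $(c/\tau)^N\ge\tau^{-C_1}$. In that zone, $\log c$ decreases at a rate at least $c^{N-2}/2$, and $tc^{N-2}\to\infty$. The run must therefore leave the zone. It can return only through a single step, after which $(c/\tau)^N\tau^{C_1}$ decreases again. This gives the first inequality of (15).

*The two remaining bounds.* Let $W$ be the region where $(c/\tau)^M\ge\tau^{13D_1}$ and $|u|\le c^{-12}$. Outside $W$ we have $\Phi\ge\rho^M/4$, as the following three cases show.

- If $c=0$, then $\Phi=\frac34\rho^M$.
- If $|u|>c^{-12}$, then $\frac34p\ge\frac34|u|^{2D_1}\ge h+\frac14$.
- If $|u|\le c^{-12}$ and $c^M<\tau^{M+13D_1}$, then $c^M(|h|+\frac14)=O(c^{M-12D_1})=o(\tau^M)$.

By Lemma 2, every late period of duration $t^{7/8}$ contains a visit to $W$. Such a visit is a regular time, and it satisfies the last two inequalities of (15) with a factor $2$ to spare. By (16), they persist for a duration $2t^{7/8}$. Hence they hold at all late times. ∎

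### 5.3 The averaged motion

**Lemma 4.** *At a regular time, let $AS+SA=\mathbf e_0\mathbf e_0^T$. Then*
$$\operatorname{tr}(S\,\partial_cA)=O(\beta^2/c),\qquad-\tfrac12\operatorname{tr}(S\,\partial_{z_l}A)=\frac{\beta^2}{8\delta}\Big((V_\alpha)_l(u)+O(c^{\kappa-48D_1})\Big).$$

*Proof.* In this proof, $Y$ denotes a centered random vector with covariance $S$. We write $\langle\cdot\rangle$ for expectation and $\|y\|^2=\langle|y|^2\rangle$. By (15), $H=I+o(1)$ and $\partial_c(wH)=O(w/c)$.

We have $AY=(q,\ wHy-\beta q\mathbf e_1)$. The trace of the equation for $S$, and the trace of its $y$-block, give
$$\langle q^2+w\,y^THy\rangle=\tfrac12,\qquad\beta\langle qy_1\rangle=w\langle y^THy\rangle. \tag{17}$$
The linear map $Y\mapsto\hat y=y+\beta y_0\mathbf e_1$ sends $AY$ to $wHy$ and $\mathbf e_0$ to $\beta\mathbf e_1$. Hence
$$w\langle Hy\hat y^T+\hat yy^TH\rangle=\beta^2\mathbf e_1\mathbf e_1^T. \tag{18}$$
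Moreover $\hat y-y=\beta(q+\beta y_1)\mathbf e_1$, so $\|\hat y-y\|\le\beta+\beta^2\|y\|$ by (17).

The trace of (18) now yields $\|y\|^2=O(\beta^2/w)$. Substituting this back in (18), we get
$$w(HS_{yy}+S_{yy}H)=\beta^2\big(\mathbf e_1\mathbf e_1^T+O(\sqrt w+\beta^2)\big).$$
Both $\sqrt w$ and $\beta^2$ are at most $\delta^4$, the latter by (5). Thus $wS_{yy}=\beta^2(S_H+O(\delta^4))$.

The only nonzero block of $\partial_{z_l}A$ is $-w\delta^{-4}\partial_{u_l}L$. Lemma 1 with $U=c^{-12}$ gives the second formula. The first follows from (17), the bound on $\|y\|$, and the identity
$$Y^T\partial_cA\,Y=-2(P/c)\beta qy_1+y^T\partial_c(wH)y .\qquad∎$$

**Lemma 5.** *There are increasing events $\Omega_n$, whose probabilities tend to $1$ uniformly in the initial point and in $n_0\le n$, with the following properties. Suppose that $\Omega_{n_1}$ holds, where $n_1$ is large, and that all times $n_1\le n<n_2$ are regular, where $n_2\le\infty$. Then, up to time $n_2$:*

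*(i) there is a sequence $\bar c=c(1+o(1))$ with $\Delta(\bar c^{\,2-N})=(N-2)\mu(1+o(1))$;*

*(ii) if also $1/2\le c/\tau\le2$, there are increasing times $s_n\asymp\tau_n^{-\chi}$, with $s_{n_1}=\tau_{n_1}^{-\chi}$, and a $K$-orbit $\bar u$ of $V_\alpha$ such that $\bar u(s_n)=u_n+O(t_n^{-\sigma})$.*

*Proof.* Let $\lambda$ be one of $c,z_1,\dots,z_m$, and define $\Gamma(c,z)$ by $A\Gamma+\Gamma A=\frac12\partial_\lambda A$. Then
$$\Gamma_{00}=\operatorname{tr}\big(\Gamma(AS+SA)\big)=\tfrac12\operatorname{tr}(S\,\partial_\lambda A). \tag{19}$$

*Size of $\Gamma$.* Call a matrix *graded* if its $00$ entry is $O^*(\beta^2)$, its mixed blocks are $O^*(\beta)$, and its $y$-block is $O^*(1)$. The first and second derivatives of $A$ are graded, and so are products of graded matrices.

If $F$ is symmetric and graded, so is the solution $Z$ of $AZ+ZA=F$. Indeed, $\|Z\|\le3\|F\|/w=O^*(1)$, and the block equations are
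$$(A_{yy}+I)Z_{y0}=F_{y0}+\beta(Z_{00}I+Z_{yy})\mathbf e_1,\qquad2Z_{00}=F_{00}+2\beta Z_{10}.$$
Hence $\Gamma$ is graded. Differentiating its equation shows that its first derivatives are graded too.

*The corrector.* Let $\Psi=\nabla_YJ_\alpha=AY+(0,|y|^2y)$, so that $Y_{n+1}=Y-\mu(\Psi+\xi_{n+1}\mathbf e_0)$. The vectors $\Psi$ and $Y_{n+1}$ satisfy the same bounds (14) as $Y$. Expanding the quadratic form and using (16), we get
$$-\tfrac\mu2Y^T\partial_\lambda A\,Y=-\mu^2\Gamma_{00}+\Delta(Y^T\Gamma Y)+m_n\xi_{n+1}+r_n, \tag{20}$$
where
$$m_n=2\mu\,\mathbf e_0^T\Gamma(Y-\mu\Psi)=O^*(\sqrt\mu/t),\qquad r_n=O^*\big(\mu E(\mu+E+1/t)\big).$$
The three contributions to $r_n$ come from $\mu^2\Psi^T\Gamma\Psi$, from the term $|y|^2y$, and from the change of $\Gamma$. Set $m_n=r_n=0$ at times that are not regular. The sequence $m_n$ is predictable, and it has deterministic bounds whose squares have tail sums $O^*(1/t)$.

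Let $\Omega_{n_1}$ be the event that, for all $n\ge n_1$ and all choices of $\lambda$,
$$|g_n|\le\bar g_n\qquad\text{and}\qquad\Big|\sum_{l\ge n}m_l\xi_{l+1}\Big|\le t_n^{-1/3}.$$
Azuma's inequality and a union bound give the stated probabilities. Define
$$\bar\lambda_n=\lambda_n-(Y^T\Gamma Y)_n+\sum_{l\ge n}(m_l\xi_{l+1}+r_l).$$
We have $Y^T\Gamma Y=O^*(1/t)$ and $\sum_{l\ge n}|r_l|=O^*(t^{-7\sigma})$. So $\bar\lambda=\lambda+O(t^{-2\sigma})$ on $\Omega_{n_1}$. By (20), the increment of $\bar\lambda$ is that of $\lambda$, with the contribution of $Y$ replaced by $-\mu^2\Gamma_{00}$.

*The clock.* By (19) and Lemma 4,
$$\Delta\bar c=-\mu c^{N-1}\Big(1+O\big(|z|^2/c^2+c^{N/4}+E/c^N\big)\Big)=-\mu\bar c^{\,N-1}\big(1+O(\tau^{2\kappa})\big). \tag{21}$$
Here we used $|z|\le2c^{4\kappa-12}$, and the bound $E/c^N=O(\tau^{5\kappa-7-13D_1})$, which follows from (7) and (15). This proves (i).

*The orbit.* In the same way,
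$$\Delta\bar z=-4\kappa\mu c^{N-2}z+\frac{\mu E}{8\delta}\Big(V_\alpha(u)+O(c^{\kappa-48D_1})\Big)+O(\mu c^{5N/4}). \tag{22}$$
Assume now that $c\asymp\tau$. Define $\bar u_n=\bar z_n/\bar c_n^{\,4\kappa}$ and $\Delta s=\mu E/(8\delta^5)$. Then $\bar u_n=u_n+O^*(t^{-2\sigma})$. The definition of $\chi$ gives $\Delta s\asymp\mu\tau^{-\chi}/t$, and hence $s\asymp\tau^{-\chi}$.

In the increment of $\bar u$, the first term of (22) cancels the main term produced by (21). What remains is
$$\Delta\bar u=\Delta s\,\big(V_\alpha(\bar u)+O(\tau^{\kappa-48D_1})\big)+O(\mu\tau^{2\kappa-12}/t).$$
Interpolate linearly in $s$. Within one step, $V_\alpha(\bar u)$ varies by $O^*(\mu/t)$. Since $\kappa-48D_1>5K$ and $\chi<5$, the total error in $\bar u'$ is $o(s^{-K})$. This proves (ii). ∎

### 5.4 Proof of Theorem 1(b)

*The case $\alpha\in\mathcal A$.* Fix $n_0$. For fixed signs, $\rho_n$ is a polynomial in the initial point. It is not the zero polynomial, since its derivative in $\rho_{n_0}$ equals $1$ on $\{\rho_{n_0}=0\}$. So, for almost every initial point, $\rho_n\ne0$ for all $n$ and all signs.

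By Theorem 2, almost every bounded run tends to $X^*$ or to the origin. Suppose that it tends to the origin. Almost surely, all late times are regular by Lemma 3, and $\Omega_{n_1}$ holds for all large $n_1$. Lemma 5(i) gives $c\sim\tau\sim\rho$. Lemma 5(ii) then provides a $K$-orbit on a half-line.

By Proposition 1(i), there are arbitrarily late times with $h(u_n)\le1/6$. By (16), $h\le1/5$ during the following period of duration $t^{7/8}$. Throughout that period,
$$\Phi\ge\big(\tfrac34-\tfrac15-\tfrac14-o(1)\big)\rho^M\ge\rho^M/4 .$$
This contradicts Lemma 2. Hence $\alpha$ is admissible.

*The case $\alpha\notin\mathcal A$.* Let $n_0$ be large. Put $s_1=\tau_{n_0}^{-\chi}$ and take $u^{(1)}$ from Proposition 1(ii). Consider the nonempty open set of initial points defined by
$$-\tfrac18<x<0,\qquad|\rho/\tau-1|+|c/\tau-1|<1/n_0,\qquad|u-u^{(1)}|<\tfrac12s_1^{-K},\qquad R<1 .$$
The event $\Omega_{n_0}$ has probability at least $1/2$. We claim that, on this event, every time is regular and has $-1/8<x<0$. This is true at time $n_0$. Assume it up to time $n$. All terms $o(1)$ below are uniform in $n$ as $n_0\to\infty$.

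By (8) and Lemma 5(i), both $\rho/\tau$ and $c/\tau$ equal $1+o(1)$ up to time $n+1$. By Lemma 5(ii) and Proposition 1(ii), we have $h\ge3-o(1)$ and $|u|=O(\tau^{-5})$ up to time $n+1$. In particular, (15) holds and $p=o(1)$. The bound on $R$ is preserved by (13).

With the other coordinates fixed, (9) defines an increasing map $x\mapsto x+\Delta x$ on $[-1/8,0]$. It moves $-1/8$ to the right, and it sends $0$ to $\mu(\rho^M+c^M(p-h))<0$. So $x_{n+1}\in(-1/8,0)$, which completes the induction.

These runs are bounded and keep $x<0$. By Theorem 2, almost all of them tend to the origin. ∎

### 5.5 Proof of Theorem 1(a)

The minimizers of $J_\alpha$, for $0\le\alpha\le1$, lie in a fixed ball. So $\min J_\alpha$ is a Lipschitz function of $\alpha$. Its values at rational points are computable, so it is a computable function.

For integers $n_0\le j\le n$, consider the conditions
$$|X_l|_\infty\le j\quad(n_0\le l\le n),\qquad J_\alpha(X_l)\ge\min J_\alpha+1/j\quad(j\le l\le n).$$
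Let $\mathrm{vol}_{n_0,j,n}(\alpha)$ be the volume of the set of initial points that satisfy them, averaged over the finitely many sample sequences. By Theorem 2, $\alpha$ is admissible if and only if
$$\forall n_0\ \ \forall j\ge n_0\ \ \forall k\ge1\ \ \exists n\ge j:\qquad\mathrm{vol}_{n_0,j,n}(\alpha)<1/k . \tag{23}$$

For each sample sequence, the iterates are computable functions of $(\alpha,X_{n_0})$. The pairs that violate the conditions therefore form a union of rational open boxes that can be enumerated. The inequality in (23) holds exactly when finitely many of these boxes, each containing $\alpha$ in its first side, cover enough of $[-j,j]^d$ on average. So this inequality defines an enumerable union of rational open intervals, uniformly in the four indices. Hence (23) defines an effective $G_\delta$ set. ∎

## 6 Examples

Fix a rational $\gamma\in(0,\gamma_1)$.

**Sets that are not semi-algebraic.** Removing the rational numbers one at a time shows that the irrational numbers of $[0,1]$ form an effective $G_\delta$ set. So there is an algorithm (2) that converges globally, in the sense of Definition 1, exactly when $\alpha$ is irrational. The middle-thirds Cantor set also occurs. In both cases the gradient equations have the same real solutions, with the same Hessians, for all $\alpha\in[0,1]$.

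**A set that cannot occur.** By Baire's theorem, $\mathbb Q\cap[0,1]$ is not a $G_\delta$ set. So no polynomial family converges globally exactly for rational $\alpha$.

**Corollary.** *There is one polynomial family of the form (2) for which the set of admissible rational values is $\Pi^0_2$-complete. For this family, admissibility cannot be decided by an algorithm, even one with an oracle for the halting problem.*

*Proof.* For a machine index $k\ge1$ and an input $j$, let $O_{k,j}$ be $\mathbb R$ if machine $k$ halts on $j$, and $\mathbb R\setminus\{1/k\}$ otherwise. These open sets can be enumerated uniformly. Their intersection contains $1/k$ exactly when $k\in\mathrm{Tot}$. Applying Theorem 1(b) to this intersection gives hardness. Membership of a rational number in an effective $G_\delta$ set is a $\Pi^0_2$ condition. ∎

## 7 Conclusion

For step sizes $n^{-\gamma}$ with rational $\gamma\in(0,\gamma_1)$, the sets of admissible mixing parameters of polynomial families are exactly the effective $G_\delta$ sets. Global convergence is therefore neither semi-algebraic nor decidable in general, even when the cost has a single local minimum and a single saddle. A general method in the spirit of [1] needs further hypotheses, for instance on the curvature at the saddles or on the noise.

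The result concerns the general method and makes no claim about the CC-CMA itself. Our costs have very high degree, and we have not computed $\gamma_1$, which the construction places only slightly above $1/2$. We do not know whether undecidability persists for quartic costs, for $\gamma$ near $1$, for noise of full rank, or without noise.
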